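# A Short Convergence Proof for a Modified FALCON Algorithm in Potential Games, and Counterexamples to the Original Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outland and Arya state that their FALCON algorithm converges globally to a variational Nash equilibrium of a non-convex partially-decoupled game. We show that this theorem is false as stated, and we give a short proof of a weaker, corrected theorem for an algorithm with three rules changed. We assume smooth data on a compact convex set and a constraint qualification at all accumulation points. In a potential game, every accumulation point of the iterates at which the multipliers are updated is then a feasible variational Karush–Kuhn–Tucker (KKT) point. If one such point satisfies the second-order sufficient conditions for the potential, the whole sequence converges to it, and it is a strict local variational Nash equilibrium. In other games, feasibility and the KKT conditions follow provided the iterates converge, which can fail. For path constraints that are Lipschitz in time, the sharp order of the inter-sample violation bound is $\varepsilon^{1/4}$.

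## Nomenclature

| Symbol | Meaning |
|---|---|
| $z^i,\ z$ | discretized trajectory of agent $i$, and of all $N$ agents |
| $\mathcal K=\prod_i\mathcal K^i$ | set defined by the constraints imposed exactly |
| $c=(D,C)$ | dynamics defects and shared inequality constraints |
| $y=(\lambda,\mu)$ | multipliers, in the cone $Y=\{(\lambda,\mu):\mu\ge0\}$ |
| $\pi(v)$ | violation $(v_D,[v_C]_+)$ of a constraint value $v=(v_D,v_C)$ |
| $F(z)$ | pseudo-gradient $(\nabla_{z^i}J^i(z))_{i=1}^N$ |
| $\ell_z(w)$ | linearization $c(z)+\nabla c(z)(w-z)$ |
| $\omega_k,\ \delta_k,\ r_k$ | penalty weight, tolerance and trust-region radius at iteration $k$ |
| LICQ | linear independence constraint qualification |
| SOSC | second-order sufficient conditions |

## I. Introduction

Trajectory planning for several interacting vehicles leads to games with non-convex dynamics and shared constraints. The FALCON algorithm of Outland and Arya [1] treats such games through a sequence of convex programs. It builds on Oguri's augmented Lagrangian method SCvx\* [2] and on the continuous-time constraint formulation of Elango et al. [3]. Its main guarantee, [1, Theorem IV.8], assumes smoothness and SOSC "at the limit". It asserts global convergence to a variational Nash equilibrium that is dynamically feasible and violates the path constraints by $O(\varepsilon^{1/3})$. The theorem is restated for local equilibria in [4].

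Several earlier results bear on this claim. Luo, Elango and Açıkmeşe [5] found errors in the whole-sequence convergence proof for the single-agent SCvx method and repaired it under stricter assumptions. Kanzow and Steck [6] analyzed accumulation points of augmented Lagrangian methods for generalized Nash problems, and their work is the closest precedent for our first-order conclusion. Multiplier updates without safeguards are studied in [7], while [8] uses a safeguard to keep $\|y\|^2/\omega$ small as $\omega$ grows. Gradient play is known to fail in general games [9], and potential structure [10] is an established remedy in trajectory planning [11].

**We do not prove [1, Theorem IV.8] at full strength, because it is false.** Our replacement, Theorem IV.4, differs from it as follows.

1. Convergence is proved for potential games, under SOSC for the potential. For other games it is a hypothesis.
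2. The equilibrium is local, and the violation bound has order $\varepsilon^{1/4}$.
3. A constraint qualification is required at every accumulation point.
4. The acceptance ratio, the multiplier-update test and the lower bound on the radius are changed.

The argument in [1] uses seven lemmas and an imported augmented Lagrangian convergence theorem. Ours rests on one inequality, Equation (8), which yields the multiplier estimates, feasibility and stationarity. Beyond elementary analysis, it uses only the existence of convex–concave saddle points and the textbook sufficiency of SOSC.

Section II fixes the problem and Section III states the algorithm. Section IV contains the convergence proof, Section V gives the counterexamples, and Section VI concludes.

## II. Problem Formulation

We work with the discretized game of [1].

**Problem 1 (Partially-Decoupled Game).** Each agent $i$ solves

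$$\min_{z^i\in\mathcal K^i}J^i(z^i,z^{-i})\quad\text{s.t.}\quad D^i(z^i)=0,\quad C(z)\le0 .$$

**Assumption 1.** Each $\mathcal K^i$ is a nonempty compact convex subset of a Euclidean space. The functions $J^i$ and $c$ are $\mathcal C^2$ near $\mathcal K$.

Compactness is also used in [1, Lemma IV.6]. Write $\mathcal Z=\{z\in\mathcal K:\pi(c(z))=0\}$ for the feasible set. Directly from the definition of $\pi$,

$$y\cdot v\le y\cdot\pi(v)\quad(y\in Y),\qquad \max_{y\in Y,\ \|y\|\le M}y\cdot v=M\|\pi(v)\|. \tag{1}$$

**Definition II.1 (Equilibrium).** A point $z\in\mathcal Z$ is a *variational KKT point* if some $\nu\in Y$ satisfies

$$\nu\cdot c(z)=0,\qquad \big(F(z)+\nabla c(z)^T\nu\big)\cdot(w-z)\ge0\quad\text{for all }w\in\mathcal K. \tag{2}$$

It is a *strict local variational Nash equilibrium* if, in addition, each $z^i$ is a strict local minimizer of agent $i$'s problem given $z^{-i}$.

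Since $\mathcal K$ is a product, (2) collects the agents' KKT conditions with one common multiplier for $C$.

**Definition II.2 (Potential Game [10]).** A *potential* is a function $V$ on $\mathcal K$ such that, for all $i$, $z\in\mathcal K$ and $w^i\in\mathcal K^i$,

$$V(w^i,z^{-i})-V(z)=J^i(w^i,z^{-i})-J^i(z).$$

For example, $V=\sum_iJ^i$ is a potential when each cost depends only on the agent's own trajectory, as in the hallway game of [1]. The shared constraints play no role in this definition.

**Definition II.3 (Regular Point).** A point $z\in\mathcal K$ is *regular* if for every nonzero $y\in Y$ there is $w\in\mathcal K$ with $y\cdot\ell_z(w)<0$.

*Remark.* This is a dual form of Robinson's constraint qualification [12], applied without presupposing feasibility. It holds at any feasible $z$ satisfying LICQ for all constraints, including smooth constraints describing $\mathcal K$. Indeed, suppose $y\cdot\ell_z\ge0$ on $\mathcal K$. Taking $w=z$ shows that $y$ vanishes on inactive constraints and that $z$ minimizes $y\cdot\ell_z$ over $\mathcal K$. The multiplier rule then gives a linear relation among the active gradients, so $y=0$.

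When $\mathcal K$ is described by $\mathcal C^2$ constraints, SOSC has its usual meaning: the point is a KKT point, and the Hessian of the Lagrangian is positive definite on the critical cone. Such a point is a strict local minimizer [13, Theorem 12.6].

## III. Proposed Solution via a Modified FALCON

### A. Continuous-Time Constraint Formulation

Let $g_\rho(t)\le0$ be the path constraints, evaluated along the trajectory. As in [1, 3], they are relaxed on each shooting interval $I$ to

$$\int_I\sum_\rho[g_\rho(t)]_+^3\,dt-\varepsilon\le0 . \tag{3}$$

We count these inequalities among the components of $C$. All equilibrium statements refer to this relaxed game.

**Lemma III.1 (Violation Bound for the Cubic Penalty).** Let $g$ be $W$-Lipschitz, with $W>0$, on an interval $I$ of length at least $\Delta t>0$. If $\int_I[g]_+^3\le\varepsilon$, then on $I$

$$g\le\max\big\{(4W\varepsilon)^{1/4},\ (4\varepsilon/\Delta t)^{1/3}\big\}. \tag{4}$$

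*Proof.* Suppose $h=g(t_0)>0$, and put $L=\min\{h/W,\Delta t\}$. Then $g(t)\ge h(1-|t-t_0|/L)$. For some $\theta\in[0,1]$, the interval $[t_0-\theta L,\,t_0+(1-\theta)L]$ lies in $I$. Integrating over it gives

$$\varepsilon\ge\tfrac14h^3L\big(2-\theta^4-(1-\theta)^4\big)\ge\tfrac14h^3L .$$

The two possible values of $L$ give (4). ∎

This is the cubic counterpart of [3, Theorem 14].

### B. Augmented Lagrangian and Convexification

At iteration $k$, the reference point is $z_k$ and the multiplier is $y_k\in Y$. The penalty of [1] is the convex function

$$P_k(v)=y_k\cdot\pi(v)+\tfrac{\omega_k}2\|\pi(v)\|^2 .$$

We linearize each cost in its agent's own variables. Eliminating the epigraph and slack variables from [1, Problem 3] then leaves the following strongly convex program.

**Problem 2 (Convexified Subproblem).** Let $\varphi_k(w)=F(z_k)\cdot(w-z_k)+\frac\eta2\|w-z_k\|^2$. Find the minimizer $w_k$ of

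$$m_k(w)=\varphi_k(w)+P_k(\ell_{z_k}(w))\quad\text{over}\quad w\in\mathcal K,\ \ \|w-z_k\|_\infty\le r_k .$$

Put $d_k=w_k-z_k$. As in [1], the predicted reduction omits the proximal term:

$$\begin{aligned}\Delta L_k&=P_k(c(z_k))-P_k(\ell_{z_k}(w_k))-F(z_k)\cdot d_k\\&=\big[m_k(z_k)-m_k(w_k)\big]+\tfrac\eta2\|d_k\|^2 .\end{aligned} \tag{5}$$

Both terms on the last line are nonnegative.

### C. The Modified Algorithm

We change three rules of [1].

*1. Step acceptance.* To measure the change in cost, we move the agents one at a time and add up the movers' own cost changes, as in the path sums of [10]:

$$G(z,w)=\sum_{i=1}^N\big[J^i(w^1,\dots,w^i,z^{i+1},\dots,z^N)-J^i(w^1,\dots,w^{i-1},z^i,\dots,z^N)\big].$$

By Taylor's theorem, $G(z,w)=F(z)\cdot(w-z)+O(\|w-z\|^2)$ uniformly on $\mathcal K$. In a potential game, $G(z,w)=V(w)-V(z)$, so in particular $V$ is continuous. The actual reduction is

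$$\Delta Q_k=P_k(c(z_k))-P_k(c(w_k))-G(z_k,w_k). \tag{6}$$

*2. Multiplier update.* A small reduction may only reflect a small radius. We therefore update the multipliers, in place of taking a step, when $\Delta L_k<\delta_kr_k$. The formulas are those of [1], with no safeguard:

$$\lambda_{k+1}=\lambda_k+\omega_kD(z_k),\quad \mu_{k+1}=[\mu_k+\omega_kC(z_k)]_+,\quad \omega_{k+1}=\beta\omega_k,\quad \delta_{k+1}=\gamma\delta_k . \tag{7}$$

*3. Trust region.* The radius, which we take common to all agents, has no positive lower bound.

**Algorithm 1.** Choose $z_0\in\mathcal K$ and $y_0=0$, with finite parameters

$$\eta,\omega_0,\delta_0>0,\quad 0<r_0\le r_{\max},\quad 0<\rho_0<\rho_1<\rho_2<1,\quad \alpha_1,\alpha_2,\beta>1,\quad 0<\gamma<1 .$$

For $k=0,1,\dots$, do the following. Quantities that are not reassigned keep their values.

1. Solve Problem 2.
2. If $\Delta L_k<\delta_kr_k$, apply (7) and call $k$ an *update iteration*.
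3. Otherwise, compute $\varrho_k=\Delta Q_k/\Delta L_k$.
   - If $\varrho_k\ge\rho_0$, accept the step: $z_{k+1}=w_k$.
   - If $\varrho_k<\rho_1$, set $r_{k+1}=r_k/\alpha_1$.
   - If $\varrho_k\ge\rho_2$, set $r_{k+1}=\min\{\alpha_2r_k,r_{\max}\}$.

Throughout, convergence refers to the infinite sequence obtained without a stopping test.

## IV. Convergence Analysis

We first derive an inequality that holds at update iterations. We then show that updates keep occurring and that their total effect on the penalty is finite. Assumption 1 is in force throughout, and $e_k=\|\pi(c(z_k))\|$ denotes the infeasibility.

### A. Properties of the Convexified Subproblem

**Lemma IV.1 (Comparison Inequality).** Suppose every accumulation point of $\{z_k\}$ is regular. There are constants $M,R$ such that, for every sufficiently late update iteration $k$, some $\nu_k\in Y$ with $\|\nu_k\|\le M$ satisfies

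$$P_k(c(z_k))\le\varphi_k(w)+\nu_k\cdot\ell_{z_k}(w)+R\delta_k\quad\text{for all }w\in\mathcal K . \tag{8}$$

*Proof.* There is $\sigma>0$ such that, for all large $k$,

$$\min_{w\in\mathcal K}y\cdot\ell_{z_k}(w)\le-\sigma\|y\|\quad\text{for all }y\in Y .$$

Otherwise a subsequence of the $z_k$, together with unit vectors in $Y$, would converge to a pair contradicting regularity. Choose $B$ with $|\varphi_k|\le B$ on $\mathcal K$ for all $k$. Put $M=1+2B/\sigma$ and $R=\max\{r_{\max},\operatorname{diam}\mathcal K\}$.

A continuous convex–concave function on a product of nonempty compact convex sets has a saddle point [14, §37]. Let $(w',\nu_k)$ be one for $\varphi_k(w)+y\cdot\ell_{z_k}(w)$ on $\mathcal K\times\{y\in Y:\|y\|\le M\}$. By (1), for all $w\in\mathcal K$,

$$\varphi_k(w')+M\|\pi(\ell_{z_k}(w'))\|=\varphi_k(w')+\nu_k\cdot\ell_{z_k}(w')\le\varphi_k(w)+\nu_k\cdot\ell_{z_k}(w). \tag{9}$$

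The left side is at least $-B$, and the right side can be made at most $B-\sigma\|\nu_k\|$. Hence $\|\nu_k\|<M$. The equality in (9), together with (1), now forces $\pi(\ell_{z_k}(w'))=0$. The left side of (9) therefore equals $m_k(w')$.

For $t=r_k/R$, the point $z_k+t(w'-z_k)$ is admissible in Problem 2. By convexity and (5),

$$t\,[m_k(z_k)-m_k(w')]\le m_k(z_k)-m_k(w_k)\le\Delta L_k<\delta_kr_k .$$

Thus $P_k(c(z_k))=m_k(z_k)\le m_k(w')+R\delta_k$, and (9) gives (8). ∎

### B. Outer-Loop Convergence

**Lemma IV.2 (Recurrence of Updates).** If the game has a potential, or if $\{z_k\}$ converges, there are infinitely many update iterations.

*Proof.* This is the usual trust-region argument. Suppose that, from some index on, $P_k=P$ and $\delta_k=\delta$ are fixed and $\Delta L_k\ge\delta r_k$. Since $P$ is Lipschitz on bounded sets, Taylor's theorem gives a constant $H>0$ with

$$|\Delta Q_k-\Delta L_k|\le Hr_k^2,\qquad \Delta L_k\le H\|d_k\| .$$

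Then $\varrho_k\ge1-Hr_k/\delta$, so the radius shrinks only when $r_k>(1-\rho_1)\delta/H$. It therefore stays above some $\underline r>0$. Every rejection divides it by $\alpha_1$, so infinitely many steps are accepted. Each of them satisfies

$$\Delta Q_k\ge\rho_0\delta\underline r,\qquad \|z_{k+1}-z_k\|\ge\delta\underline r/H .$$

In a potential game, the first inequality drives $V(z_k)+P(c(z_k))$ to $-\infty$, which is impossible on $\mathcal K$. The second is impossible for a convergent sequence. ∎

**Lemma IV.3 (Summable Penalty Changes).** Suppose every accumulation point of $\{z_k\}$ is regular and the set $U$ of update iterations is infinite. Then $\|y_k\|^2/\omega_k\to0$, $e_k\to0$ along $U$, and

$$\sum_{k\in U}\big(|P_k(c(z_k))|+|P_{k+1}(c(z_k))|\big)<\infty . \tag{10}$$

*Proof.* List $U$ as $k_0<k_1<\cdots$. At $k=k_j$ we have $\omega_k=\omega_0\beta^j$ and $\delta_k=\delta_0\gamma^j$. Put

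$$\hat y=y_k+\omega_k\pi(c(z_k)),\qquad a_j=\|y_k\|/\sqrt{\omega_k},\qquad s_j=\sqrt{\omega_k}\,e_k .$$

Then $\|y_{k+1}\|\le\|\hat y\|$ by (7), and $2\omega_kP_k(c(z_k))=\|\hat y\|^2-\|y_k\|^2$. For large $j$, taking $w=z_k$ in (8) and using (1) gives

$$\|\hat y\|^2-\|y_k\|^2\le2\nu_k\cdot(\hat y-y_k)+2R\omega_k\delta_k .$$

Equivalently,

$$\|\hat y-\nu_k\|^2\le\|y_k-\nu_k\|^2+2R\omega_k\delta_k . \tag{11}$$

Hence $\|\hat y\|/\sqrt{\omega_k}\le a_j+t_j$, where $t_j=2M/\sqrt{\omega_k}+\sqrt{2R\delta_k}$ is summable. It follows that

$$\sqrt\beta\,a_{j+1}\le a_j+t_j,\qquad s_j=\|\hat y-y_k\|/\sqrt{\omega_k}\le2a_j+t_j .$$

Since $\beta>1$, summing the first inequality gives $\sum a_j<\infty$. The second then gives $\sum s_j<\infty$. This proves both limits, because $y_k$ and $\omega_k$ are constant between updates. The two terms in (10) are at most $a_js_j+s_j^2/2$ and $\sqrt\beta\,a_{j+1}s_j+\beta s_j^2/2$, which are summable. ∎

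*Remark.* Inequality (11) has the form of Rockafellar's estimate for the convex method of multipliers [15]. Here the comparison point $\nu_k$ changes with $k$, and the geometric growth of $\omega_k$ absorbs that change.

**Theorem IV.4 (Corrected Convergence Theorem).** Let Assumption 1 hold, and run Algorithm 1 from any $z_0\in\mathcal K$. Suppose that every accumulation point of $\{z_k\}$ is regular, and that either the game has a potential $V$ or $\{z_k\}$ converges. Then $U$ is infinite, and every accumulation point $z^\star$ of $\{z_k\}_{k\in U}$ has the following properties.

1. It is a variational KKT point. In particular, $D^i(z^{i,\star})=0$ for all $i$, and $C(z^\star)\le0$.
2. Every path constraint included in (3) satisfies (4) on each shooting interval of length at least $\Delta t$ on which it is $W$-Lipschitz in time.
3. If SOSC holds at $z^\star$ for each agent's problem, then $z^\star$ is a strict local variational Nash equilibrium.
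4. In the potential case, suppose $z^\star$ satisfies SOSC for $\min_{\mathcal Z}V$, or is merely a strict local minimizer of $V$ on $\mathcal Z$. Then the whole sequence $\{z_k\}$ converges to $z^\star$, which is a strict local variational Nash equilibrium.

*Proof.* Lemma IV.2 shows that $U$ is infinite, so Lemma IV.3 applies.

*Parts 1–3.* Take a subsequence in $U$ along which $z_k\to z^\star$ and $\nu_k\to\nu\in Y$. Since $e_k\to0$ along it, $z^\star$ is feasible. By (10), the left side of (8) tends to zero, so

$$0\le F(z^\star)\cdot(w-z^\star)+\tfrac\eta2\|w-z^\star\|^2+\nu\cdot\ell_{z^\star}(w)\quad\text{for all }w\in\mathcal K .$$

Taking $w=z^\star$ gives $\nu\cdot c(z^\star)\ge0$, and feasibility forces equality. Now replace $w$ by $z^\star+t(w-z^\star)$, divide by $t$, and let $t\downarrow0$. This gives (2) and proves part 1. Part 2 follows from Lemma III.1, and part 3 from the sufficiency of SOSC.

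*Part 4.* Put $q_k=V(z_k)+P_k(c(z_k))$. Young's inequality gives

$$q_k\ge V(z_k)+\tfrac14\omega_ke_k^2-\|y_k\|^2/\omega_k , \tag{12}$$

and the last term tends to zero. Thus $q_k$ is bounded below. For $k\notin U$, Equations (5) and (6) and the acceptance rule give

$$q_k-q_{k+1}\ge\tfrac12\rho_0\eta\|z_{k+1}-z_k\|^2 .$$

For $k\in U$, we have $z_{k+1}=z_k$, and the changes in $q_k$ are absolutely summable by (10). Hence $q_k$ converges and $\|z_{k+1}-z_k\|\to0$. Along the subsequence chosen above, $q_k\to V(z^\star)$, so this is its limit.

Since $\omega_k\to\infty$, Equation (12) shows that every accumulation point $\hat z$ of the whole sequence is feasible and satisfies $V(\hat z)\le V(z^\star)$. By strict local minimality, $z^\star$ is the only accumulation point in some closed ball of radius $\kappa>0$ about it.

We finish with a standard argument (cf. [16]). The shell $\kappa/2\le\|z-z^\star\|\le\kappa$ contains only finitely many iterates, and late steps are too short to cross it. The sequence visits the inner ball at arbitrarily late times, so it eventually stays there. Therefore $z_k\to z^\star$.

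Finally, a unilateral deviation changes the deviating agent's cost by exactly the change in $V$. Each $z^{i,\star}$ is thus a strict local minimizer for agent $i$, and part 1 supplies the common multiplier. ∎

## V. Counterexamples

Sections V.A–V.C use two agents with dynamics $\dot x^i=0$, $x^i(0)=0$, and one scalar control $u^i$ held on $[0,1]$. Writing $x^i$ for the terminal state, we have $z^i=(x^i,u^i)\in[-1,1]^2$ and $D^i=x^i$. There is no shared constraint unless one is specified. The costs are polynomials, so Assumptions 1–3 of [1] hold on $\mathcal K$. We start from $x^i=0$. The subproblems separate, so $x^i$ and $\lambda^i$ remain zero and only $u=(u^1,u^2)$ moves.

The subproblem in [1] does not fully specify how the costs enter. Its epigraph variables are free, so eliminating them leaves the sum of the agents' cost models plus a constant. We cover both natural readings:

- the *joint* model $J^i(z)$;
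- the *frozen* model $J^i(z^i,\bar z^{-i})$, where $\bar z$ is the reference point.

Either model may be linearized or kept exact. Each iteration of FALCON either keeps the reference or replaces it with the subproblem solution. As in [2], its radii have a lower bound $r_{\min}>0$. The proximal weight $\eta>0$ is arbitrary. All cost Hessians below have norm less than $\eta$ on $\mathcal K$, as the proof of [1, Lemma IV.1] requires.

### A. The Limit Need Not Be a Nash Equilibrium

Let $J^i=\frac\eta{20}\big((u^i)^2-2(u^i)^3\big)$, and start at $u=0$. In every reading, the subproblem is strongly convex with minimizer $0$, so the iterates are constant. At this limit, LICQ and SOSC hold for each agent and for the sum of the costs.

However, either agent lowers its cost by choosing $u^i=1$. The limit is not an equilibrium in the sense of [1, Definition II.2], and the theorem as stated is false. Inserting the word "local", as in [4], removes this example. The next one concerns local equilibria.

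### B. FALCON Can Miss the Only Local Equilibrium

Fix $0<b\le1/2$ and $a=b^2/4$, and let

$$J^1=\eta\Big(\tfrac a2(u^1)^2+b\,u^1u^2-\tfrac a2u^2\Big),\qquad J^2=\eta\Big(\tfrac a2(u^2)^2-b\,u^1u^2-\tfrac a2u^1\Big). \tag{13}$$

The bilinear terms produce the rotation familiar from gradient play in games (cf. [9]).

**Proposition V.1.** Game (13) has exactly one local Nash equilibrium, $u=0$. Both agents' problems satisfy LICQ and SOSC there. Whichever steps are accepted, FALCON fails to converge to it in each of these cases:

1. the joint model is used and $u_0^1>0$;
2. the frozen model is used, $r_{\min}>0$ and $u_0\ne0$.

*Proof.* Put $Eu=(u^2,-u^1)$ and $s=(\frac12,\frac12)$. In the control variables,

$$F(u)=\eta(au+bEu),\qquad J^1+J^2=\tfrac{\eta a}2\|u-s\|^2+\text{const}.$$

A local equilibrium, like any variational KKT point, satisfies $0\le F(u)\cdot(0-u)=-\eta a\|u\|^2$. Hence $u=0$. Conversely, $F(0)=0$, the origin is interior to $\mathcal K$, and each agent's second derivative in its own control is $\eta a>0$. This proves the first two assertions.

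Let $\theta=0$ for a linearized model and $\theta=1$ for an exact one. The step $d$ from $u$ minimizes $p\cdot d+\frac\eta2(1+\theta a)\|d\|^2$ over a box containing $0$. Here $p=\eta a(u-s)$ for the joint model and $p=F(u)$ for the frozen model. Thus $d^i=-t_ip^i/\eta$ for some $t_i\in[0,1]$.

In the joint model, each coordinate moves toward $\frac12$ without passing it. So $u_k^1\ge\min\{u_0^1,\frac12\}>0$ for all $k$.

In the frozen model, no step from $u\neq0$ lands on $0$. Such a step would give $u^i=t_iF^i(u)/\eta$, and hence

$$\|u\|^2\le u\cdot F(u)/\eta=a\|u\|^2,$$

which is false. In a fixed neighborhood of $0$, the box and the trust region are inactive. There,

$$\frac{\|u+d\|^2}{\|u\|^2}=\begin{cases}(1-a)^2+b^2=(1+a)^2,&\theta=0,\\[2pt](1+4a)/(1+a)^2,&\theta=1.\end{cases}$$

Both values exceed $1$. A sequence converging to $0$ would therefore eventually have positive, nondecreasing norm, which is impossible. ∎

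*Remark (The second-order proviso).* The assumption cited in [1], namely [2, Assumption 1], asks that a solution of the problem satisfy LICQ and SOSC. Game (13) meets this requirement.

Requiring LICQ and positive curvature at the actual limit does not rescue the theorem either. Started at $s$, the joint model stays at $s$. So does the frozen model if the ratio uses the true costs, because every nonzero step increases $J^1+J^2$ and is rejected. At $s$, LICQ holds, SOSC holds for $J^1+J^2$, and each agent's reduced Hessian is positive. Yet $s$ is not a local equilibrium.

One could instead assume that the limit exists and satisfies every agent's KKT and second-order conditions with a common multiplier. That reading assumes the convergence, feasibility and stationarity that were to be proved.

*Remark (The gap in the original argument).* The proof of [1, Lemma IV.6] deduces a decrease for every agent from an acceptance test that controls only the sum. It also treats a profitable unilateral deviation as a guarantee of progress. At $s$, both agents have profitable deviations, but no step decreases the sum.

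### C. The Role of the Hypotheses in Theorem IV.4

*A potential.* Run Algorithm 1 on (13) from $u_0\ne0$, with $b$ so small that $a+b\le1-\rho_1$. Every point of $\mathcal K$ is regular. A direct computation and (5) give

$$|\Delta Q_k-\Delta L_k|=\eta\,\big|\tfrac a2\|d_k\|^2-b\,d_k^1d_k^2\big|\le(a+b)\Delta L_k .$$

The radius therefore never shrinks, and the frozen-model argument shows that $u_k\not\to0$. By Theorem IV.4, no other limit is possible. Without a potential, the iterates can thus fail to converge.

*Regularity.* Take zero costs and $C=1-(u^1-u^2)^2$, and start at $u=0$. This potential game has feasible points. But $\nabla C(0)=0$, so Algorithm 1 stays at the infeasible origin forever.

### D. The Exponent in the Violation Bound

Take $\dot x=u$ on $[0,1]$, with $x(0)=-1$ and path constraint $x\le0$. For $\varepsilon\le1/4$, put $h=(4\varepsilon)^{1/4}$ and $u=1+h\le2$. Then

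$$\int_0^1[x]_+^3\,dt=\frac{h^4}{4(1+h)}\le\varepsilon,\qquad x(1)=(4\varepsilon)^{1/4}.$$

The exponent $1/4$ in (4) is therefore sharp. The bound of order $\varepsilon^{1/3}$ in [1, Theorem III.1] belongs to the quadratic penalty of [3] and fails for the cubic one.

## VI. Conclusions

The global convergence theorem for FALCON is false as stated. The algorithm can miss the only local equilibrium of a two-player quadratic game. For a modified algorithm, a single comparison inequality gives whole-sequence convergence to a strict local variational Nash equilibrium in smooth potential games on compact convex sets. This requires regular accumulation points and SOSC for the potential at one accumulation point of the update iterates. For general games, the same argument shows that a regular limit, if one exists, is a feasible variational KKT point.

We have not determined whether the original update test suffices when the costs are separable. The convergence rates and numerical experiments of [1] are not addressed here.
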